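\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{assA}{Assumption 3A}
\newtheorem*{assB}{Assumption 3B}
\newtheorem*{running}{Running Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Yh}{\widehat{\mathcal Y}}
\newcommand{\X}{\mathcal X}
\newcommand{\Ph}{\widehat P}
\newcommand{\Fh}{\widehat F}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lessapprox}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{\textit{Step #1: #2.}}\ }

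\title{Distribution Regression on the Whole Real Line\\
under Unignorably Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Distribution regression yields counterfactual means, expectiles, and Gini coefficients by integrating fitted logits over all thresholds. In the tails, however, the coefficients diverge, the Jacobian degenerates, and the sample may be separated. This paper proves a Gaussian approximation for cluster-balanced logit distribution regression on the entire support of the outcome. It holds in the supremum norm weighted by $\{F(1-F)\}^{-a}$ for every $a<1/2$, the same range as for the empirical distribution function. Clusters are independent, with arbitrary sizes and internal dependence. Regressors are bounded and satisfy a small-ball condition that allows dummies, polynomials, and interactions. Under correct specification and overlap, nothing is assumed about the coefficient path. A second version allows misspecification and prediction at boundary points; it requires logarithmic coefficient growth, a lower bound on local design mass, and a slowly expanding parameter space. With $r>2$ outcome moments, the approximation holds in $L^1(\R)$ and, for a fixed population and a nondegenerate limit, justifies bootstrap bands. A logit is fitted wherever each side of the threshold carries at least one cluster's weight, which for unclustered data means no trimming. This rule matters. Under correct specification and overlap, with $G$ clusters and about $G^b$ observations, fitting at every observed threshold preserves the $\sqrt G$ rate if $b<r/2$ and can destroy it if $b>r/2$.
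\end{abstract}

\section{Introduction}

Distribution regression (DR) estimates a conditional distribution by fitting one binary regression at each outcome threshold. Averaging the fits over a covariate distribution gives a counterfactual distribution, from which means, inequality indices, and other summaries are computed. The standard theory is that of Chernozhukov, Fern\'andez-Val, and Melly (2013). It covers a compact set of thresholds on which the Jacobian is uniformly nonsingular. For a continuous outcome, such a set cannot be the whole support, because the Jacobian vanishes at both ends. Yet a mean or a Gini coefficient depends on every threshold.

The gap is explicit in Yomakou, Taamouti, and Tsyawo (2026). That paper develops functional $Z$-estimation when the cluster-size conditions of Hansen and Lee (2019) fail, using the inverse-size weights of Chiang, Sasaki, and Wang (2025). Its result for distribution-based expectiles assumes weak convergence in $L^1(\R)$. The authors point out that this premise does not follow from their compact-threshold theory. They also leave open the validity of their complete empirical procedure, which consists of fitting, predicting at a cut-off, averaging over covariates, rearranging, and integrating.

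One way around the tails is to model them. Chernozhukov et al.\ (2024), for instance, hold the slopes fixed beyond a chosen threshold and extrapolate the intercept. Results for a single difficult logistic regression do not fill the gap either. Wang (2020) treats a diverging intercept with fixed slopes, and Chardon, Lerasle, and Mourtada (2024) bound the risk in samples large enough for the maximum likelihood estimator to exist. DR passes through thresholds at which it does not exist, and these can matter to first order.

This paper shows that no tail model is needed. For bounded regressors obeying a small-ball condition, Theorem~\ref{thm:gauss} gives logit DR the power-weighted limit theory that Chibisov (1964) and O'Reilly (1974) gave the empirical distribution function. If the model is correct and the counterfactual covariates overlap with the design, the coefficient path is unrestricted. Misspecification and boundary prediction are covered under a logarithmic growth condition and a stronger design condition, with the fit confined to a slowly expanding ball. The $L^1$ premise follows from any moment of order above two. These results appear to be new even for independent observations. They hold for arbitrary cluster sizes, provided that thresholds with less than one cluster's weight on one side are not fitted. Theorem~\ref{thm:size} shows that without this proviso large clusters can invalidate inference despite inverse-size weighting, and it finds the critical growth exponent.

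The main new idea concerns the directions in which the Jacobian degenerates. An eigenvector with a small eigenvalue is shown to live on a part of the covariate space where the binary outcome is nearly constant. The coefficient in that direction may be inestimable, but its effect on averaged fitted probabilities is of smaller order, uniformly over all coefficient vectors (Lemma~\ref{lem:geom}). The proofs combine this with the Hellinger method for maximum likelihood (Birg\'e and Massart, 1993; van de Geer, 1993), within-cluster resampling (Hoffman, Sen, and Weinberg, 2001), and a variant of the bound on scaled projections in Stewart (1989).

Section~\ref{sec:setup} describes the problem and the estimator. Section~\ref{sec:theory} states the asymptotic theory, Section~\ref{sec:verify} verifies its conditions for common designs and functionals, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

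\paragraph{Notation:} Cluster $g\le G$ has $N_g\ge1$ members, indexed by $\mathcal G_g$, and $N=\sum_gN_g$. Member $i$ has data $W_i=(Y_i,X_i,Z_i)\in\R\times\R^d\times\R^d$, consisting of an outcome, a regressor vector, and a counterfactual regressor vector. Write
\[
\bar f_g:=\frac1{N_g}\sum_{i\in\mathcal G_g}f(W_i),\qquad
\Ph f:=\frac1G\sum_{g=1}^G\bar f_g,\qquad Pf:=\E[\Ph f].
\]
Thus $P$ is the law of a random member of a random cluster. Under $P$, the laws of $X$ and $Z$ are $\mu$ and $\nu$, and the distribution function of $Y$ is $F$. Let $\X$ be the support of $\mu$, and set
\[
D_y:=\ind{Y\le y},\qquad v(y):=F(y)\{1-F(y)\},\qquad \Y:=\{y:v(y)>0\}.
\]
The logistic function is $\Lambda$, and $H^+$ is the Moore--Penrose inverse of $H$. Limits are taken as $G\to\infty$. Outer expectations are used where needed.

\section{Tail Thresholds and Cluster-Balanced Distribution Regression}\label{sec:setup}

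\subsection{Target definition and the tail problem}

For $y\in\Y$, let $\theta(y)$ solve
\begin{equation}\label{eq:score}
P\big[X\{D_y-\Lambda(X'\theta(y))\}\big]=0,
\end{equation}
and put $p_y(x):=\Lambda(x'\theta(y))$ and $w_y:=p_y(1-p_y)$. The target is
\[
F_Z(y):=\int p_y\,d\nu\quad(y\in\Y),\qquad F_Z(y):=F(y)\quad(y\notin\Y).
\]
For example, $Z_i$ may be $X_i$ with the treatment switched on. The Jacobian of \eqref{eq:score} is, up to sign, $H(y):=\int w_y\,xx'\,d\mu$. If the model is correct or contains an intercept, Jensen's inequality gives $\int w_y\,d\mu\le v(y)$. For bounded regressors, $H(y)$ therefore tends to zero whenever $v(y)$ does.

\begin{running}[Group-specific tail indices]
Let $X=(1,T,R)'$, where $T$ is a fair coin and $R$ is an independent uniform variable on $[0,1]$. Let $Z=(1,0,R)'$ and
$P[Y\le y\mid X]=\Lambda(\alpha_T\log y+R)$ for $y>0$, with $2<\alpha_0<\alpha_1$. As $y\to\infty$, two eigenvalues of $H(y)$ are of order $y^{-\alpha_0}$ and the third is of order $y^{-\alpha_1}$. With $G$ independent observations and $y\gg G^{1/\alpha_1}$, no treated outcome exceeds $y$ with probability tending to one. The sample is then separated in the sense of Albert and Anderson (1984). Thresholds beyond $G^{1/\alpha_1}$ contribute an amount of order $G^{(1-\alpha_0)/\alpha_1}$ to the counterfactual mean. This exceeds $G^{-1/2}$ when $\alpha_1>2(\alpha_0-1)$, so the separated thresholds cannot be discarded.
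\end{running}

\subsection{The estimator and its bootstrap}

Given cluster weights $\omega_g\ge0$, write $\Ph^\omega f:=G^{-1}\sum_g\omega_g\bar f_g$ and
\[
M_y(t):=\Ph^\omega\big[D_y\log\Lambda(X't)+(1-D_y)\log\{1-\Lambda(X't)\}\big].
\]
The logit is fitted on the set
\[
\Yh:=\{y:\ 1/G\le\Ph D_y\le1-1/G\}.
\]
For $y\in\Yh$, maximise $M_y$ over a set $\Theta_G$ specified below and, at a maximiser $t$, put
\[
\Fh^\omega_Z(y):=\Ph^\omega\Lambda(Z't)\big/\Ph^\omega1 .
\]
If the supremum is not attained, take any limit point of this quantity along a maximising sequence. Thresholds with the same binary responses receive the same fit. Set $\Fh^\omega_Z(y)=0$ if $\Ph D_y<1/G$, and $\Fh^\omega_Z(y)=1$ if $\Ph D_y>1-1/G$. When every $N_g=1$, the set $\Yh$ contains all thresholds at which the binary response is not constant.

The estimator $\Fh_Z$ uses $\omega_g\equiv1$. Its bootstrap version $\Fh^*_Z$ uses i.i.d.\ weights that are independent of the data and have mean one, variance one, and a finite exponential moment of some positive order. Standard exponential weights are an example.

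\section{Asymptotic Theory on the Whole Line}\label{sec:theory}

The law of the data, including $P$ and $\theta(\cdot)$, may change with $G$. The dimension $d$, the constants $C_0\ge1$, $\gamma>0$, $K$, and the subspaces $V_k$ below do not.

\begin{assumption}[Sampling]\label{as:samp}
The $G$ clusters are independent.
\end{assumption}

\noindent Cluster sizes may be deterministic or random. Neither they nor the dependence within clusters is restricted.

\begin{assumption}[Design]\label{as:design}
$\|X\|\le C_0$, and $\mu=\mu_1+\dots+\mu_K$, where each measure $\mu_k$ is concentrated on a linear subspace $V_k\subset\R^d$ and
\[
\mu_k\{x:|x'b|\le s\}\le C_0s^\gamma\qquad\text{for all $s>0$ and all unit vectors $b\in V_k$.}
\]
\end{assumption}

\noindent The components $\mu_k$ typically correspond to the cells formed by discrete regressors; see Proposition~\ref{prop:design}. One of the following two conditions is imposed as well.

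\begin{assA}[Correct specification and overlap]
$P[Y\le y\mid X]=\Lambda(X'\theta(y))$ for each $y\in\Y$, and $\nu\le C_0\mu$. The parameter space is $\Theta_G=\R^d$.
\end{assA}

\begin{assB}[Logarithmic growth and local design mass]\quad
\begin{enumerate}[(a)]
\item Some linear combination of $X$ equals one, and $V_1+\dots+V_K=\R^d$.
\item Each $\mu_k$ is nonzero and gives mass at least $s^{C_0}/C_0$ to every ball of radius $s\le1$ centred in its support. Moreover, $\nu(\X)=1$.
\item For each $y\in\Y$, \eqref{eq:score} has a solution with $\|\theta(y)\|\le C_0\log\{1/v(y)\}$.
\end{enumerate}
The parameter space is $\Theta_G=\{t:\|t\|\le\log^2G\}$.
\end{assB}

\noindent \emph{Case A} means Assumptions 1, 2, and 3A, and \emph{Case B} means Assumptions 1, 2, and 3B. In Case A the coefficients may diverge at any rate. In Case B the logit may be misspecified, so that $F_Z$ is the pseudo-true counterfactual, and $\nu$ may be concentrated on the boundary of $\X$. Condition 3B(c) lets every coefficient grow as fast as the log-odds of $F$. Neither case requires the outcome to be continuous or to have moments.

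\begin{running}[continued: the assumptions]
Assumption~\ref{as:design} holds with one component for each value of $T$ and $\gamma=1$. Assumption 3A holds because $\nu\le2\mu$. Assumption 3B also holds, since $\|\theta(y)\|$ and $\log\{1/v(y)\}$ are both of order $1+|\log y|$. Case B therefore covers the boundary prediction $Z=(1,0,0)'$ as well.
\end{running}

\subsection{Uniform linearisation}

Let $m(y):=\int w_y\,x\,d\nu$. At a fixed threshold, the influence function is
\[
\varphi_y(W):=m(y)'H(y)^+X\{D_y-p_y(X)\}+p_y(Z)-F_Z(y).
\]
For $\eps>0$, define a truncated version $\varphi^\eps_y$ as follows. It is zero if $v(y)<\eps$. Otherwise it equals $\varphi_y$, except that in Case A only the eigenvalues of $H(y)$ that are at least $\eps$ are inverted, and the other eigendirections are dropped. The truncation is used only in the analysis. Finally, let
\[
\|h\|_a:=\sup_{y\in\Y}|h(y)|/v(y)^a .
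\]

\begin{theorem}[Uniform linearisation]\label{thm:lin}
In Case A or Case B, fix $a\in[0,1/2)$. There are constants $c_0\in(0,1/2)$ and $c>0$ such that, with $\eps_G=G^{-c_0}$,
\[
\sqrt G\,\big\|\Fh^\omega_Z-F_Z-\Ph^\omega\varphi^{\eps_G}_{\cdot}\big\|_a=O_p(G^{-c}),
\]
both for $\omega_g\equiv1$ and for the bootstrap weights. This holds however the fit is chosen under separation.
\end{theorem}

\subsection{Gaussian approximation and the multiplier bootstrap}

Define two covariance forms on $L^2(P)$ by
\[
\Omega_G(f,k):=\frac1G\sum_g\operatorname{Cov}(\bar f_g,\bar k_g),\qquad
\Omega^*_G(f,k):=\frac1G\sum_g\E[\bar f_g\bar k_g].
\]
Let $\Z_G$ and $\Z^*_G$ be centred Gaussian processes on $\Y$ with kernels $\Omega_G(\varphi_y,\varphi_{y'})$ and $\Omega^*_G(\varphi_y,\varphi_{y'})$, extended by zero outside $\Y$. The kernels coincide if
\begin{equation}\label{eq:centre}
\text{the cluster average of $\varphi_y$ has mean zero, for every $g$ and $y$.}
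\end{equation}
This holds, for example, when the clusters are identically distributed, or when sizes are deterministic and all individuals have the same marginal law. In general $\Omega^*_G-\Omega_G$ is positive semidefinite, as Yomakou et al.\ (2026) observe for a finite-dimensional score.

Let $d_a(U,U'):=\sup|\E f(U)-\E f(U')|$, where the supremum is over functions $f$ bounded by one and 1-Lipschitz in $\|\cdot\|_a$. Write $d_a^*$ when the first expectation is conditional on the data.

\begin{theorem}[Weighted Gaussian approximation]\label{thm:gauss}
In Case A or Case B, for every $a\in[0,1/2)$, the expectations $\E\|\Z_G\|_a$ and $\E\|\Z_G^*\|_a$ are bounded, and
\begin{enumerate}[(a)]
\item $d_a\big(\sqrt G(\Fh_Z-F_Z),\,\Z_G\big)\to0$;
\item $d^*_a\big(\sqrt G(\Fh^*_Z-\Fh_Z),\,\Z^*_G\big)\to0$ in probability.
\end{enumerate}
\end{theorem}

\noindent The covariance kernels need not converge. Because the array is arbitrary, the approximation is uniform over all data-generating processes that satisfy the assumptions with given constants and subspaces.

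For functionals, let $\mathbb D$ be the set of measurable $\Gamma:\R\to[0,1]$ with $\int|\Gamma(y)-\ind{y\ge0}|\,dy<\infty$, equipped with the $L^1$ distance. The mean of $\Gamma$ is $\int\{\ind{y\ge0}-\Gamma(y)\}\,dy$.

\begin{corollary}[Integrated functionals]\label{cor:L1}
In Case A or Case B, suppose that $P|Y|^r\le C_0$ for some $r>2$.
\begin{enumerate}[(a)]
\item Theorem~\ref{thm:gauss} holds with the $L^1(\R)$ norm in place of $\|\cdot\|_a$. In particular, $\sqrt G$ times the error in the counterfactual mean is approximated in law by the normal variable $-\int\Z_G(y)\,dy$.
\item Suppose also that $P$ does not depend on $G$. Let $\Phi:\mathbb D\to\ell^\infty(\mathcal T)$ be Hadamard differentiable at $F_Z$ tangentially to $L^1(\Y)$, with derivative $\Phi'$. Assume that $\liminf_G\operatorname{Var}\{\Phi'(\Z_G)(\tau)\}>0$ for some $\tau$. For $\alpha\in(0,1)$, let $c^*$ be the conditional $(1-\alpha)$-quantile of $\sup_\tau|\Phi(\Fh^*_Z)-\Phi(\Fh_Z)|(\tau)$. Then
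\[
\liminf_{G\to\infty}\Pr\Big[\sup_{\tau\in\mathcal T}|\Phi(\Fh_Z)-\Phi(F_Z)|(\tau)\le c^*\Big]\ge1-\alpha .
\]
Under \eqref{eq:centre}, the probability converges to $1-\alpha$.
\end{enumerate}
\end{corollary}

\begin{remark}[Sharpness of the exponents]
With only an intercept and i.i.d.\ singleton clusters, $\Fh_Z$ is the empirical distribution function. For continuous $F$, $\sqrt G\|\Fh_Z-F_Z\|_{1/2}$ then diverges (Jaeschke, 1979). Also, $\sqrt G\int|\Fh_Z-F_Z|$ is bounded in probability only if $\int\sqrt v<\infty$ (del Barrio, Gin\'e, and Matr\'an, 1999), which a finite variance does not ensure. Hence neither $a=1/2$ in Theorem~\ref{thm:gauss} nor $r=2$ in its $L^1$ version is possible.
\end{remark}

\begin{remark}[Treatment effects]\label{rem:joint}
The results hold jointly for any fixed number $J$ of counterfactual vectors, and hence for their contrasts. The proofs are unchanged apart from replacing the index set $\Y$ by $\Y\times\{1,\dots,J\}$.
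\end{remark}

\subsection{A critical cluster size in the tails}

Large clusters produce observations far outside $\Yh$, and it is natural to fit the logit there too. Let $\widetilde F_Z$ be the estimator that agrees with $\Fh_Z$ on $\Yh$ but is fitted at every $y$ with $0<\Ph D_y<1$.

\begin{theorem}[Fitting at every observed threshold]\label{thm:size}
Let $r>2$.
\begin{enumerate}[(a)]
\item In Case A, suppose that cluster sizes are deterministic, $\max_i\E|Y_i|^r\le C_0$, and $N=O(G^b)$. Then $\int|\widetilde F_Z-\Fh_Z|\,dy$ is $o_p(G^{-1/2})$ if $b<r/2$, and $o_p(1)$ if $b<r$.
\item For every $b>r/2$ there is an instance of Case A, with $P$ fixed, i.i.d.\ clusters of equal size, $\E|Y_i|^r<\infty$, and $N\sim G^b$, in which the error in the mean of $\widetilde F_Z$ is not $O_p(G^{-1/2})$. If $b>r$, the instance can be chosen so that this error is not $O_p(1)$.
\end{enumerate}
\end{theorem}

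\noindent Inverse-size weights limit the contribution of a cluster to the score, but separation does not depend on how small a positive weight is. One extreme outcome in a cluster at the edge of the design can drive the fitted exceedance probability to one on a covariate region of mass about $1/G$. The error then accumulates over a range of thresholds of length nearly $N^{1/r}$.

\section{Model-Specific Verification}\label{sec:verify}

\subsection{Dummies, polynomials, and interactions}

\begin{proposition}[Design verification]\label{prop:design}
Let $X=Q_A(R)$, where $A\in\{1,\dots,K\}$, $R$ lies in a fixed cube, and $Q_1,\dots,Q_K$ are fixed polynomial maps. Suppose that under $P$ the pair $(A,R)$ has a density, with respect to counting and Lebesgue measure, that is bounded uniformly in $G$. Then Assumption~\ref{as:design} holds. If, for each value of $A$, the density is also uniformly bounded away from zero on a fixed convex body and vanishes outside it, then the mass condition in Assumption 3B(b) holds.
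\end{proposition}

\noindent Splines are included by letting $A$ record the knot interval. Separate fits by treatment group, or on each side of a cut-off, correspond to full interactions with $A$.

\subsection{Means, Gini coefficients, expectiles, and rearrangement}

For $\Gamma\in\mathbb D$, the Gini coefficient is $\int\Gamma(1-\Gamma)$ divided by the mean. The $\tau$-expectile is the unique zero in $e$ of
\[
\Psi_\Gamma(e,\tau):=(1-\tau)\int_{-\infty}^e\Gamma-\tau\int_e^\infty(1-\Gamma).
\]
The monotone rearrangement $\Gamma^\uparrow$ is the distribution function with quantile function $u\mapsto\int[\ind{\Gamma(y)<u}-\ind{y<0}]\,dy$.

\begin{proposition}[Functional verification]\label{prop:func}
Let $F_Z\in\mathbb D$. The following maps are Hadamard differentiable at $F_Z$ tangentially to $L^1(\Y)$:
\begin{enumerate}[(a)]
\item the mean, and the Gini coefficient if the mean is nonzero;
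\item the expectile path on a compact $\mathcal T\subset(0,1)$, if $F_Z$ is continuous;
\item $\Gamma\mapsto\Gamma^\uparrow$, with the identity as derivative, if $F_Z$ is a distribution function that is strictly increasing on $\Y$.
\end{enumerate}
\end{proposition}

\noindent For distribution functions, part (b) is proved in Yomakou et al.\ (2026). Part (c) is an $L^1$ counterpart of the rearrangement result of Chernozhukov, Fern\'andez-Val, and Galichon (2010).

Together with Corollary~\ref{cor:L1} in Case B and Remark~\ref{rem:joint}, this covers the full sequence of operations in a fixed-bandwidth regression discontinuity analysis: side-specific logits, prediction at the cut-off, averaging over the pooled covariates, rearrangement, and bootstrap bands for expectile effects. The result concerns the fit on all of $\Yh$. Additional error from a coarser threshold grid is not analysed.

\section{Conclusion}\label{sec:conc}

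Under the stated conditions, cluster-balanced logit DR admits the same power-weighted Gaussian approximations as an empirical distribution function, although its coefficients may be inestimable in the tails. Functionals of the entire counterfactual distribution can therefore be bootstrapped without a tail model. Cluster sizes are unrestricted as long as the fit stops at one cluster's weight, whereas fitting further can fail once $N$ exceeds $G^{r/2}$ by a power of $G$. The analysis is limited to the logistic link and to bounded regressors of fixed dimension. The remainder exponent has not been optimised, and finite-sample accuracy is not studied here.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\begin{center}\Large\bfseries Appendix\end{center}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed quantities in the assumptions, on $a$, and on the law of the weights. The relation $A\la B$ means that $A\le C(\log G)^CB$ for all large $G$. Functions of $W$ are considered on the set where $\|X\|,\|Z\|\le C_0$, which has probability one in both cases. The orthogonal projection onto $V_k$ is $\Pi_k$. If $\Pi$ projects onto the sum of the $V_k$ with $k$ in some set $I$, then equivalence of norms gives
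\[
\|\Pi b\|\le C\max_{k\in I}\|\Pi_kb\|.
\tag{$*$}
\]

\section{A maximal inequality for cluster averages}

Call a class of functions \emph{elementary} if its members are given by one fixed finite formula with real parameters, built from arithmetic operations, $\exp$, $\log$, and indicators of inequalities. The real exponential field is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure are VC classes (Laskowski, 1992). An elementary class is therefore VC-subgraph, with an index that depends only on the formula. If the class is bounded by $M$, its $L^2(Q)$ covering numbers at radius $sM$ are at most $Cs^{-C}$ for all $Q$ and $s\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). The Borel parametrisation justifies the symmetrisations below.

For such a class, i.i.d.\ variables $U_j$ with $\sup_f\E f(U_j)^2\le\sigma^2\le M^2$, and independent Rademacher signs $\epsilon_j$, Gin\'e and Guillou (2001, Proposition 2.1) show that
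\begin{equation}\label{eq:GG}
\E\sup_f\Big|\sum_{j\le G}\epsilon_jf(U_j)\Big|\le C\Big\{\sigma\sqrt{G\log(eM/\sigma)}+M\log(eM/\sigma)\Big\}.
\end{equation}

\begin{lemma}\label{lem:max}
Let Assumption~\ref{as:samp} hold, and let $\xi_g$ be i.i.d., independent of the data, with $\E e^{c|\xi_g|}<\infty$. Put $\mathbb Xf:=G^{-1/2}\sum_g(\xi_g\bar f_g-\E[\xi_g\bar f_g])$, for $f$ in an elementary class bounded by $M$.
\begin{enumerate}[(a)]
\item For $0<\sigma\le M$,
\[
\E\sup_{Pf^2\le\sigma^2}|\mathbb Xf|\le C\big\{\sigma\sqrt{\log(eM/\sigma)}+MG^{-1/2}\log^2G\big\}.
\]
\item With probability tending to one, $|\mathbb Xf|\le\{(Pf^2)^{1/2}+MG^{-1/2}\}\log^4G$ for all $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw a member $W_g^\dagger$ uniformly from each cluster. Then $\bar f_g$ is the conditional mean of $f(W_g^\dagger)$ given the data. Jensen's inequality, symmetrisation, and the identity $|\xi|=\int_0^\infty\ind{|\xi|>s}\,ds$ bound the expectation by $2G^{-1/2}\int_0^\infty R(s)\,ds$, where
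\[
R(s):=\E\sup_{Pf^2\le\sigma^2}\Big|\sum_g\epsilon_g\ind{|\xi_g|>s}f(W^\dagger_g)\Big|.
\]
To compare with an i.i.d.\ sum, draw $G$ cluster labels uniformly with replacement. For each label $g$ drawn, generate a fresh copy of $(\xi_g,W_g^\dagger)$. These copies are i.i.d., with independent components, and the second component has law $P$. By Jensen's inequality, deleting repetitions of a label does not increase the expected Rademacher supremum. Each label is present with the same probability, which is at least $1-1/e$. Averaging over the presence indicators, again by Jensen's inequality, shows that $(1-1/e)R(s)$ is at most the expected supremum for the i.i.d.\ sample.

Let $\pi_s:=\Pr[|\xi_g|>s]$. Applying \eqref{eq:GG} with $\max(\sigma\sqrt{\pi_s},MG^{-1/2})$ in place of $\sigma$ gives
\[
R(s)\le C\Big\{\sigma\sqrt{G\pi_s\log\big(eM/(\sigma\sqrt{\pi_s})\big)}+M\log G\Big\}.
\]
Integrate this over $s\le C\log G$, and integrate the trivial bound $R(s)\le GM\pi_s$ over the remaining $s$. Since $\pi_s\le Ce^{-cs}$, the claim follows.

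(b) Apply (a) to the $O(\log G)$ values $\sigma=2^{-j}M$ that lie in $[MG^{-1/2},M]$. Each expectation is at most $C\sigma\log^2G$. By Markov's inequality and a union bound, every supremum is at most $\frac12\sigma\log^4G$, except on an event of probability $O(1/\log G)$. For a given $f$, use the smallest such $\sigma$ with $\sigma^2\ge Pf^2$.
\end{proof}

\section{Deterministic properties of the logit}

Fix $\theta,t\in\R^d$ and write
\[
p=\Lambda(x'\theta),\quad q=\Lambda(x't),\quad w=p(1-p),\quad \delta=t-\theta,\quad u=x'\delta,\quad H=\int w\,xx'\,d\mu .
\]
Define $h\ge0$ by $h^2=(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2$. Then
\begin{gather}
|q-p|\le\min\{2h,\ 3\sqrt w\,h+h^2\},\qquad |q-p|\ge\tfrac12w\min(|u|,1),\label{eq:e1}\\
w\min(u^2,1)\le64h^2,\qquad |q-p-wu|\le wu^2\ \text{ if }|u|\le1.\label{eq:e2}
\end{gather}
For the first inequality, assume by symmetry that $p\le1/2$ and factor $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$. The second and fourth follow by integrating $e^{-|s|}w\le\Lambda'(x'\theta+s)\le e^{|s|}w$. The third is trivial if $h^2\ge w$, and follows from the first two otherwise.

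\begin{lemma}[Uniformity in the coefficient vector]\label{lem:geom}
Under Assumption~\ref{as:design} there is $\kappa\in(0,1/4)$ such that the following hold for every $\theta\in\R^d$.
\begin{enumerate}[(a)]
\item If $e$ is a unit eigenvector of $H$ with eigenvalue $\lambda$, then $\int w|x'e|\,d\mu\le C\lambda^{1/2+\kappa}$.
\item If $\int h^2d\mu\le\rho^2$ with $0<\rho\le c$, there is $\tilde\delta\in\R^d$ such that
\[
\tilde\delta'H\tilde\delta\le C\rho^2\qquad\text{and}\qquad\int|q-p-w\,x'\tilde\delta|\,d\mu\le C\rho^{1+\kappa}.
\]
\end{enumerate}
\end{lemma}

\noindent The Cauchy--Schwarz inequality gives (a) with $\kappa=0$. The extra power is what makes weak directions negligible.

\begin{proof}
Let $\beta:=1+2/\gamma$ and $\kappa:=\frac14(2\beta)^{-K}$.

\step{1}{Split the design at a gap}
For every $\eps\in(0,1)$ there are $\tau\in[\eps,\eps^{4\kappa}]$, a decomposition $\mu=\mu_++\mu_-$, and an orthogonal projection $\Pi$ with $\Pi x=x$ for $\mu_+$-almost all $x$, such that
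\begin{equation}\label{eq:gap}
\int w\,d\mu_-\le K\tau^2,\qquad
\int w\min\{(x'b)^2,1\}\,d\mu_+\ge c\tau\min(\|\Pi b\|^2,1)\quad(b\in\R^d).
\end{equation}
To see this, put $w_k:=\int w\,d\mu_k$ and $s:=(w_k/2C_0)^{1/\gamma}\le1$. If $\Pi_kb\ne0$, the slab $|x'b|\le s\|\Pi_kb\|$ has $\mu_k$-mass at most $w_k/2$. The integral of $w$ outside the slab is then at least $w_k/2$, so
\begin{equation}\label{eq:cell}
\int w\min\{(x'b)^2,1\}\,d\mu_k\ge c\,w_k^\beta\min(\|\Pi_kb\|^2,1).
\end{equation}
Define $s_0:=\eps^{4\kappa/\beta}$ and $s_{j+1}:=s_j^{2\beta}$. One of the $K+1$ disjoint intervals $[s_{j+1},s_j)$, $0\le j\le K$, contains none of the $w_k$. For that $j$, take $\tau:=s_j^\beta\in[\eps,\eps^{4\kappa}]$. Let $\mu_+$ be the sum of the $\mu_k$ with $w_k\ge s_j$, and let $\Pi$ project onto the sum of their subspaces. Every other component has $w_k<s_{j+1}=\tau^2$. Now \eqref{eq:gap} follows from \eqref{eq:cell} and $(*)$.

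\step{2}{Part (a)}
The cases $\lambda=0$ and $\lambda\ge1$ follow from Cauchy--Schwarz. Otherwise use Step 1 with $\eps=\sqrt\lambda$. Cauchy--Schwarz gives $\int w|x'e|\,d\mu_-\le C\tau\sqrt\lambda$. Put $A^2:=\int w(x'e)^2d\mu_+$, so that $\|\Pi e\|\le CA/\sqrt\tau$ by \eqref{eq:gap}. Multiplying $He=\lambda e$ by $(\Pi e)'$ and using $\sqrt\lambda\le\tau$ gives
\[
A^2=\lambda\|\Pi e\|^2-\int w\,(x'\Pi e)(x'e)\,d\mu_-\le C\|\Pi e\|\,\tau\sqrt\lambda\le CA\sqrt{\tau\lambda}.
\]
Hence $\int w|x'e|\,d\mu\le A+C\tau\sqrt\lambda\le C\sqrt{\tau\lambda}\le C\lambda^{1/2+\kappa}$.

\step{3}{Part (b)}
Use Step 1 with $\eps=\rho$, and let $\tilde\delta:=\Pi\delta$. By \eqref{eq:e2} and \eqref{eq:gap}, $\min(\|\tilde\delta\|^2,1)\le C\rho^2/\tau\le C\rho$. For small $\rho$, it follows that $\|\tilde\delta\|^2\le C\rho^2/\tau$ and $|x'\tilde\delta|\le1$. Since $u=x'\tilde\delta$ under $\mu_+$, \eqref{eq:e2} gives
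\[
\int|q-p-w\,x'\tilde\delta|\,d\mu_+\le\int w(x'\tilde\delta)^2d\mu_+\le64\rho^2 .
\]
Under $\mu_-$, \eqref{eq:e1}, \eqref{eq:gap}, and $\rho\le\tau$ give
\[
\int|q-p|\,d\mu_-\le C\tau\rho,\qquad\int w|x'\tilde\delta|\,d\mu_-\le C\tau^{3/2}\rho,\qquad\int w(x'\tilde\delta)^2d\mu_-\le C\tau\rho^2 .
\]
Both claims follow because $\tau\le\rho^{\kappa}$.
\end{proof}

\begin{lemma}[Scaled inverse]\label{lem:inv}
In Case B, let $\varrho>0$ be a function whose logarithm is $B$-Lipschitz, with $B\ge1$. Then, for all $b\in\R^d$,
\[
\sup_\X\varrho\le CB^C\!\int\!\varrho\,d\mu,\qquad
\sup_{x\in\X}\varrho(x)|x'b|\le CB^C\Big\|\int\!\varrho\,xx'b\,d\mu\Big\|,\qquad
\int(x'b)^2d\mu\ge c\|b\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\varrho_k$ be the maximum of $\varrho$ on the support of $\mu_k$, and relabel so that $\varrho_1\ge\dots\ge\varrho_K$. On the ball of radius $1/B$ around a maximiser, $\varrho\ge\varrho_k/e$. This ball has $\mu_k$-mass at least $B^{-C_0}/C_0$, which proves the first inequality. By Assumption~\ref{as:design}, at least half of that mass satisfies $|x'b|\ge cB^{-C}\|\Pi_kb\|$. Hence, with $A:=\int\varrho\,xx'd\mu$,
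\begin{equation}\label{eq:Alow}
b'Ab\ge cB^{-C}\sum_k\varrho_k\|\Pi_kb\|^2 .
\end{equation}
Taking $\varrho=1$ and using $(*)$ gives the third inequality.

Let $U_k$ be the orthogonal complement of $V_1+\dots+V_{k-1}$ in $V_1+\dots+V_k$. Let $J$ be the symmetric matrix that multiplies $U_k$ by $\varrho_k$. A point $x$ in the support of $\mu_k$ lies in $U_1+\dots+U_k$, so $\varrho(x)\|J^{-1}x\|\le C_0$. Consequently,
\[
\|AJ^{-1}\|\le C_0^2\qquad\text{and}\qquad\varrho(x)|x'b|\le C_0\|Jb\|\quad(x\in\X).
\]
By $(*)$, the ordering of the $\varrho_k$, and \eqref{eq:Alow},
\[
b'Jb\le C\sum_k\varrho_k\sum_{j\le k}\|\Pi_jb\|^2\le CB^C\,b'Ab .
\]
Therefore $\det(AJ^{-1})\ge cB^{-C}$, and Cramer's rule yields $\|JA^{-1}\|\le CB^C$. Thus $\|Jb\|\le CB^C\|Ab\|$, which gives the second inequality.
\end{proof}

From now on $\theta=\theta(y)$, and the argument $y$ is often omitted. The symbol $L$ denotes a factor of the form $C\log^C(1/v)$.

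\begin{lemma}[Decomposition of the influence function]\label{lem:dec}
In either case, $F_Z\le LF$ and $1-F_Z\le L(1-F)$ on $\Y$. Moreover, $\varphi_y$ is a sum of at most $d+1$ terms $\varphi_{y,j}$ from an elementary class, with $P\varphi_{y,j}=0$ and $\varphi_{y,0}=p_y(Z)-F_Z(y)$. Each term has a level $\zeta_{y,j}\in(0,v]$ such that $\varphi^\eps_y$ is the sum of the terms with $\zeta_{y,j}\ge\eps$ and, for a constant $\eta>0$,
\begin{equation}\label{eq:dec}
(P\varphi_{y,j}^2)^{1/2}\le Cv^a\zeta_{y,j}^{\eta},\qquad \sup|\varphi_{y,j}|\le Cv^a\zeta_{y,j}^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
In both cases $\int p\,d\mu=F$. The first claim follows from $\nu\le C_0\mu$ in Case A, and from Lemma~\ref{lem:inv} with $\varrho=p$ and $\varrho=1-p$ in Case B. Hence $P\varphi_{y,0}^2\le F_Z(1-F_Z)\le Lv$. As $|\varphi_{y,0}|\le1$, \eqref{eq:dec} holds with $\zeta_{y,0}:=v$.

In Case A, let $(\lambda_j,e_j)$ be an orthonormal eigensystem of $H$, and let $m_j:=m'e_j$. If $\lambda_j=0$, then $m_j=0$ because $\nu\le C_0\mu$. For $\lambda_j>0$, put
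\[
\varphi_{y,j}:=\frac{m_j}{\lambda_j}\,e_j'X(D_y-p),\qquad\zeta_{y,j}:=\min(v,\lambda_j).
\]
Fix $a'\in(a,1/2)$. Correct specification, Cauchy--Schwarz, and Lemma~\ref{lem:geom}(a) give
\[
(P\varphi_{y,j}^2)^{1/2}=\frac{|m_j|}{\sqrt{\lambda_j}}\le C\min(\sqrt v,\lambda_j^\kappa)\le Cv^{a'}\lambda_j^{\kappa(1-2a')}\le Cv^a\zeta_{y,j}^\eta .
\]
Since $|\varphi_{y,j}|\le C_0|m_j|/\lambda_j$, the second bound in \eqref{eq:dec} follows as well.

In Case B, Lemma~\ref{lem:inv} with $\varrho=w$ shows that $|m'b|\le L\|Hb\|$ for all $b$, so $\|H^{-1}m\|\le L$. Also,
\begin{equation}\label{eq:resid}
P(D_y-p)^2\le P|D_y-p|\le2\min(F,1-F)\le4v .
\end{equation}
The single term $\varphi_{y,1}:=m'H^{-1}X(D_y-p)$ therefore satisfies \eqref{eq:dec} with $\zeta_{y,1}:=v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lin}}

Call $t$ \emph{admissible} at $y$ if $M_y(t)\ge\sup M_y-G^{-2}$ in Case A, or if $t$ maximises $M_y$ over $\Theta_G$ in Case B. All bounds below are uniform over $y$ and admissible $t$, so they pass to limits along maximising sequences. Put $S:=\Ph^\omega X(D_y-p)$. Then
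\begin{equation}\label{eq:grad}
\nabla M_y(t)=S-\int x(q-p)\,d\mu-(\Ph^\omega-P)X(q-p).
\end{equation}

\step{1}{Locate the fitted thresholds}
Work on the event where Lemma~\ref{lem:max}(b) holds, with $\xi_g=1$ and with $\xi_g=\omega_g$, for the finitely many elementary classes used below. On this event $|\Ph^\omega1-1|\la G^{-1/2}$. If $\Ph D_y<1/G$, then $F\la\sqrt{F/G}+1/G$, and hence $F\la1/G$. Likewise, $\Ph D_y>1-1/G$ implies $1-F\la1/G$.

The union of the half-lines $(-\infty,y]$ with $F(y)<1/(G\log G)$ has $P$-mass at most $1/(G\log G)$. By Markov's inequality, its $\Ph$-mass is below $1/G$ with probability tending to one. The upper tail is symmetric. It may therefore be assumed that
\begin{equation}\label{eq:range}
v\ge1/(2G\log G)\ \text{ on }\Yh,\qquad v\la1/G\ \text{ on }\Y\setminus\Yh .
\end{equation}

\step{2}{Reduce the theorem to two estimates}
Steps 3 and 4 show that, for $y\in\Yh$,
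\begin{equation}\label{eq:T1}
\int|q-p|\,d\nu\la\sqrt{v/G}+1/G,\qquad\int(q-p)^2d\nu\la1/G,
\end{equation}
and that, if also $v\ge\eps_G$,
\begin{equation}\label{eq:T2}
\Big|\int(q-p)\,d\nu-\Ph^\omega(\varphi_y^{\eps_G}-\varphi_{y,0})\Big|\la v^aG^{-1/2-c}.
\end{equation}
To see that these suffice, write
\[
(\Ph^\omega1)(\Fh^\omega_Z-F_Z)=\Ph^\omega\varphi_{y,0}+\int(q-p)\,d\nu+(\Ph^\omega-P)\{q(Z)-p(Z)\}.
\]
By Lemma~\ref{lem:max}(b), the first term is $\la\sqrt{v/G}+1/G$ in absolute value. By the same lemma and \eqref{eq:T1}, the last is $\la1/G$. Thus
\begin{equation}\label{eq:crude}
|\Fh^\omega_Z-F_Z|\la\sqrt{v/G}+1/G ,
\end{equation}
and replacing $\Ph^\omega1$ by one changes the left side of the identity by $\la1/G$. There are three ranges of thresholds.
\begin{itemize}
\item If $v\ge\eps_G$, then $y\in\Yh$ by \eqref{eq:range}. The required bound follows from \eqref{eq:T2} and $v^a\ge G^{-1/4}$.
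\item If $v<\eps_G$ and $y\in\Yh$, then $\varphi_y^{\eps_G}=0$. By \eqref{eq:range} and \eqref{eq:crude}, $\sqrt G|\Fh^\omega_Z-F_Z|/v^a\la\eps_G^{1/2-a}$.
\item If $y\in\Y\setminus\Yh$, then again $\varphi_y^{\eps_G}=0$. By Step 1 and Lemma~\ref{lem:dec}, $|\Fh^\omega_Z-F_Z|\le Lv$. For any $a'\in(a,1/2)$, $\sqrt GLv^{1-a}\la G^{a'-1/2}$.
\end{itemize}

\step{3}{Case A}
Let $\pi_t$ equal $q$ when $D_y=1$ and $1-q$ when $D_y=0$. Define $\pi_\theta$ in the same way from $p$, and put
\[
\ell:=\log\frac{\pi_t+\pi_\theta}{2\pi_\theta},\qquad\bar h^2:=\int h^2d\mu .
\]
Since $\ell\ge-\log2$, one has $\ell\le2(e^{\ell/2}-1)$ and $\ell^2\le8(e^{\ell/2}-1)^2$. The quantity $|\sqrt{(\pi_t+\pi_\theta)/2}-\sqrt{\pi_\theta}|$ lies between $\frac14|\sqrt{\pi_t}-\sqrt{\pi_\theta}|$ and $|\sqrt{\pi_t}-\sqrt{\pi_\theta}|$. Taking conditional expectations given $X$ under correct specification yields
\[
P\ell\le-\bar h^2/16,\qquad P\ell^2\le8\bar h^2 .
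\]
Both inequalities remain true for $\min(\ell,2\log G)$.

Monotonicity in $y$ controls the truncation error at all thresholds at once. Let $F(\cdot\mid X)$ be the conditional distribution function of $Y$. By right-continuity and linearity of the index, the null set in Assumption 3A can be chosen independently of $y$. Hence
\[
\pi_\theta\ge U:=\min\{F(Y\mid X),\,1-F(Y-\mid X)\}\quad\text{for all }y\in\Y,\qquad P[U\le s]\le2s .
\]
It follows that $\ell\le\log(1/U)$ and $P\{\log(1/U)-2\log G\}_+\le2/G^2$. With probability tending to one, therefore, $\Ph^\omega(\ell-2\log G)_+\le1/G$ for all $y$ and $t$.

Concavity of the logarithm and Lemma~\ref{lem:max}(b), applied to $\min(\ell,2\log G)$, now give
\[
-G^{-2}\le M_y(t)-M_y(\theta)\le2\Ph^\omega\ell\le-\frac{\bar h^2}8+C\Big(\frac{\bar h}{\sqrt G}+\frac{\log G}G\Big)\log^4G .
\]
Thus $\bar h\le\rho:=G^{-1/2}\log^5G$ for large $G$. Together with \eqref{eq:e1}, $\int w\,d\mu\le v$, and $\nu\le C_0\mu$, this proves \eqref{eq:T1}. The argument has not used $y\in\Yh$. In Case A, \eqref{eq:crude} therefore holds for a fit at any $y\in\Y$.

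The Hessian of $M_y$ is bounded by $C$, so admissibility implies $\|\nabla M_y(t)\|\le C/G$. By Lemma~\ref{lem:max}(b), the last term of \eqref{eq:grad} has norm at most $C\rho^2$. With $\tilde\delta$ from Lemma~\ref{lem:geom}(b), it follows that
\[
\|H\tilde\delta-S\|\le C\rho^{1+\kappa},\qquad\Big|\int(q-p)\,d\nu-\sum_jm_j\,e_j'\tilde\delta\Big|\le C\rho^{1+\kappa}.
\]
Take $\eps_G:=G^{-\kappa/2}$ and suppose that $v\ge\eps_G$. If $0<\lambda_j<\eps_G$, then \eqref{eq:dec} and $\tilde\delta'H\tilde\delta\le C\rho^2$ give
\[
|m_j\,e_j'\tilde\delta|\le C\rho\,|m_j|/\sqrt{\lambda_j}\le Cv^a\eps_G^\eta\rho .
\]
If $\lambda_j\ge\eps_G$, then
\[
|m_j\,e_j'\tilde\delta-\Ph^\omega\varphi_{y,j}|=\frac{|m_j|}{\lambda_j}\,|e_j'(H\tilde\delta-S)|\le Cv^a\eps_G^{-1/2}\rho^{1+\kappa}.
\]
Since $v^a\eps_G^{-1/2}\ge1$ and $\eps_G^{-1/2}\rho^\kappa\la G^{-\kappa/4}$, summing over $j$ proves \eqref{eq:T2}.

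\step{4}{Case B}
Let $y\in\Yh$. By \eqref{eq:range}, $\|\theta\|\le\log^2G-1$ for large $G$. By \eqref{eq:score}, \eqref{eq:resid}, \eqref{eq:range}, and Lemma~\ref{lem:max}(b), $\|S\|\la\sqrt{v/G}$. For every unit vector $b$, the point $\theta+b$ is feasible, so optimality gives $\nabla M_y(t)'(\theta+b-t)\le0$. Concavity of $M_y$ and $\nabla M_y(\theta)=S$ then yield
\[
\|\nabla M_y(t)\|\le\nabla M_y(t)'\delta\le S'\delta\la\sqrt{v/G}.
\]
Write $q-p=\varrho\,x'\delta$, where $\varrho(x):=\int_0^1\Lambda'(x'\theta+sx'\delta)\,ds$. The logarithm of $\varrho$ is Lipschitz with constant $\log^2G$. With $\Delta:=\sup_\X|q-p|$, Lemma~\ref{lem:inv}, \eqref{eq:grad}, and Lemma~\ref{lem:max}(b) give
\[
\Delta\la\Big\|\int x(q-p)\,d\mu\Big\|\la\sqrt{v/G}+\Delta/\sqrt G+1/G .
\]
Hence $\Delta\la\sqrt{v/G}$, which proves \eqref{eq:T1}.

Assumption 3B(c) implies $w\ge v^{C_1}$ on $\X$, where $C_1:=C_0^2+1$. Take $\eps_G:=G^{-1/(16C_1)}$ and suppose that $v\ge\eps_G$. The lower bound in \eqref{eq:e1} gives $\sup_\X|u|\la G^{-7/16}$. By Lemma~\ref{lem:inv}, $\|\delta\|<1$ for large $G$, so $t$ is interior and $\nabla M_y(t)=0$. By \eqref{eq:e2}, $\sup_\X|q-p-wu|\la G^{-7/8}$. Therefore
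\[
\|H\delta-S\|\la G^{-7/8},\qquad\Big|\int(q-p)\,d\nu-m'\delta\Big|\la G^{-7/8}.
\]
Since $\|H^{-1}m\|\le L\la1$ and $v^a\ge G^{-1/32}$, \eqref{eq:T2} follows. \qed

\section{Proofs of Theorem~\ref{thm:gauss} and Corollary~\ref{cor:L1}}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $\mathbb X$ and $\mathbb X^*$ be the processes of Lemma~\ref{lem:max} with $\xi_g=1$ and $\xi_g=\omega_g-1$. By Theorem~\ref{thm:lin}, the two processes in the statement equal $\mathbb X\varphi_\cdot^{\eps_G}$ and $\mathbb X^*\varphi_\cdot^{\eps_G}$ up to $o_p(1)$ in $\|\cdot\|_a$.

Let $\mathbb G$ be a centred linear Gaussian process with covariance $\Omega_G$ or $\Omega^*_G$. By Jensen's inequality, $\operatorname{Var}(\mathbb Gf)\le Pf^2$. Dudley's entropy bound shows that $\mathbb G$ has uniformly continuous paths on bounded elementary classes and satisfies Lemma~\ref{lem:max}(a) without its second term.

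\step{1}{Pass to a fixed truncation}
By \eqref{eq:dec}, the functions $\varphi_{y,j}/v(y)^a$ with $2^{-n-1}<\zeta_{y,j}\le2^{-n}$ lie in an elementary class with $\sigma=C2^{-n\eta}$ and $M=C2^{n/2}$. Each $\varphi_y$ has at most $d+1$ terms. Hence, for fixed $\eps\in(0,1]$,
\[
\E\|\mathbb X(\varphi_\cdot^{\eps_G}-\varphi_\cdot^\eps)\|_a
\le C\!\!\sum_{n\ge0:\ \eps_G\le2^{-n}<2\eps}\!\!\Big(2^{-n\eta}\sqrt{n+1}+\frac{2^{n/2}\log^2G}{\sqrt G}\Big)\le C\eps^{\eta/2}+o(1).
\]
The same bound holds for $\mathbb X^*$. For $\mathbb G$ the sum can run over all large $n$, giving $\E\|\mathbb G(\varphi_\cdot-\varphi_\cdot^\eps)\|_a\le C\eps^{\eta/2}$. Since $\varphi^1_y=0$, this also proves that $\E\|\Z_G\|_a$ and $\E\|\Z^*_G\|_a$ are bounded.

\step{2}{Pass to a finite net}
For fixed $\eps$, the class $\{\varphi^\eps_y/v(y)^a\}$ is elementary and bounded by $C\eps^{-1/2}$. For each $\sigma\in(0,1)$, it has a $\sigma$-net in $L^2(P)$ whose cardinality is bounded in $G$. Differences of its members also form an elementary class. For each of $\mathbb X$, $\mathbb X^*$, and $\mathbb G$, replacing every function by its nearest net point therefore causes an expected uniform error of at most
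\[
C\sigma\sqrt{\log\{C/(\sigma\sqrt\eps)\}}+o(1).
\]

\step{3}{Apply the finite-dimensional central limit theorem}
Every subsequence has a further subsequence along which the size of the net is constant and both covariance matrices on the net converge. The cluster averages of the net functions are independent and uniformly bounded. The Lindeberg--Feller theorem thus gives the required limit for $\mathbb X$.

By Chebyshev's inequality, $G^{-1}\sum_g\bar f_g\bar k_g-\Omega^*_G(f,k)\to0$ in probability for net points $f$ and $k$. The conditional Lindeberg condition holds because the averages are bounded and the weights are i.i.d.\ with finite variance. This gives the required conditional limit for $\mathbb X^*$. Errors that are small unconditionally are small conditionally, in probability, by Markov's inequality. Letting $G\to\infty$, then $\sigma\to0$, and then $\eps\to0$ proves both parts. \qed

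\subsection{Proof of Corollary~\ref{cor:L1}}

(a) The moment bound gives $v(y)\le\min(1/4,C_0|y|^{-r})$. For $a\in(1/r,1/2)$, therefore,
\[
\int_\Y|h|\,dy\le\|h\|_a\int v^a\,dy\le C\|h\|_a .
\]
All the processes vanish outside $\Y$ almost surely. Their paths are measurable, the Gaussian ones being uniform limits of the net approximations above. Theorem~\ref{thm:gauss} thus transfers to $L^1$. Lemma~\ref{lem:dec} and the moment bound show that $F_Z\in\mathbb D$.

(b) The forms $\Omega_G$ and $\Omega^*_G$ have norm at most one on the fixed separable space $L^2(P)$. Every subsequence therefore has a further subsequence along which both converge pointwise. The nets in the preceding proof can now be chosen independently of $G$. Along the subsequence, that proof gives weak convergence in $L^1$ of $\sqrt G(\Fh_Z-F_Z)$, and conditional weak convergence of $\sqrt G(\Fh^*_Z-\Fh_Z)$, to centred Gaussian elements $\Z$ and $\Z^*$. The law of $\Z^*$ is that of $\Z$ plus an independent centred Gaussian element, which is zero under \eqref{eq:centre}.

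Both $\sqrt G(\Fh_Z-F_Z)$ and $\sqrt G(\Fh_Z^*-F_Z)$ are asymptotically tight in $L^1(\Y)$. The delta method (van der Vaart and Wellner, 1996, Theorem 3.9.4) therefore allows the increments of $\Phi$ to be replaced by those of $\Phi'$, with error $o_p(G^{-1/2})$. The supremum norms of $\Phi'\Z$ and $\Phi'\Z^*$ are nondegenerate. Their distribution functions are thus continuous and strictly increasing on $[0,\infty)$ (Davydov, Lifshits, and Smorodina, 1998, Theorem 11.1). Consequently, $\sqrt Gc^*$ converges in probability to the $(1-\alpha)$-quantile of $\sup|\Phi'\Z^*|$. By the inequality of Anderson (1955), this is at least the corresponding quantile of $\sup|\Phi'\Z|$, and the two are equal under \eqref{eq:centre}. \qed

\section{Proof of Theorem~\ref{thm:size}}

(a) In Case A, \eqref{eq:crude} holds at every fitted threshold. Combined with Step 1 of the proof of Theorem~\ref{thm:lin} and $\nu\le C_0\mu$, it gives
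\begin{equation}\label{eq:extra}
\sup_y|\widetilde F_Z(y)-\Fh_Z(y)|\la1/G
\end{equation}
with probability tending to one. The two estimators differ only where $|y|\le\max_i|Y_i|$, and $\max_i|Y_i|=O_p(N^{1/r})$. Their $L^1$ distance is therefore $O_p(G^{b/r-1}\log^CG)$.

\medskip\noindent(b) In this part, constants may depend on $r$ and $b$.

\step{1}{Construct the design}
Choose $r'\in(r,2b)$, with $r'<b$ if $b>r$, and put $s:=r'/b$. Then $s<2<r'$, and $s<1$ if $b>r$. Every cluster has $n:=\lceil G^{b-1}\rceil$ members. Let $X_i=(1,R_g)'$ for $i\in\mathcal G_g$ and $Z_i=(1,\widetilde R_i)'$, where all $R_g$ and $\widetilde R_i$ are independent and uniform on $[0,1]$. Given these variables, let the outcomes be independent with
\[
\Pr[Y_i>y\mid R_g=z]=
\begin{cases}
\Lambda\{-(r'-s)\log y-y^sz\},&y\ge1,\\
\Lambda(1-y-z),&y<1.
\end{cases}
\]
This is a continuous survival function whose logit is linear in $(1,z)$. Case A holds with $\nu=\mu$ and $K=\gamma=1$. For $y\ge1$,
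\[
1-F(y)\le y^{s-r'}\int_0^1e^{-y^sz}dz\le y^{-r'} .
\]
The lower tail is exponential, so $\E|Y_i|^r<\infty$.

\step{2}{Find a separating event}
Let $T:=G^{1/s}$, so that $T^s=G$ and $T^{s-r'}=G^{1-b}$. Let $g_0$ be the cluster with the smallest $R_g$. Consider the event $\mathcal A$ on which
\begin{enumerate}[(i)]
\item $1/G\le R_{g_0}\le2/G$;
\item some member of $g_0$ exceeds $2T$, and not all its members exceed $T$;
\item no member of another cluster exceeds $T$;
\item a fraction at least $1/(2G)$ of the $\widetilde R_i$ lie below $1/G$.
\end{enumerate}
The probability of (i) tends to $e^{-1}-e^{-2}$. Condition on $g_0$ and on a value of $R_{g_0}$ satisfying (i). Each member of $g_0$ exceeds $2T$ with probability at least $cG^{1-b}$, and exceeds $T$ with probability at most $G^{1-b}$. Hence (ii) has probability bounded away from zero. The other clusters are conditionally independent, of each other and of $g_0$, with regressors uniform on $[R_{g_0},1]$. Each has an exceedance of $T$ with probability at most
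\[
2nG^{1-b}\int_0^1e^{-Gz}dz\le4/G .
\]
Thus (iii) also has probability bounded away from zero. Finally, (iv) has probability tending to one because $N/G\to\infty$. Therefore $\liminf\Pr[\mathcal A]>0$.

\step{3}{Evaluate the fit}
On $\mathcal A$, at each $y\in[T,2T]$, the fraction of exceedances is strictly between zero and one in cluster $g_0$ and is zero elsewhere. These thresholds lie to the right of $\Yh$. The supremum of the likelihood is its saturated value. Along any maximising sequence, the fitted exceedance logit therefore stays bounded at $R_{g_0}$ and tends to $-\infty$ at all other $R_g$. Being affine, it tends to $+\infty$ at every $z<R_{g_0}$. By (i) and (iv), $1-\widetilde F_Z\ge1/(2G)$ on $[T,2T]$.

The mean of $\widetilde F_Z$ minus the mean of $\Fh_Z$ is $\int(\Fh_Z-\widetilde F_Z)$. The integrand is zero on $\Yh$ and nonnegative to its right. To the left of $\Yh$, with probability tending to one, it is nonzero only for $-C\log G\le y\le0$, where \eqref{eq:extra} applies. The mean of $\Fh_Z$ has error $O_p(G^{-1/2})$ by Corollary~\ref{cor:L1}. With probability bounded away from zero, the error in the mean of $\widetilde F_Z$ is thus at least
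\[
\frac T{4G}=\frac14G^{1/s-1}.
\]
This is of larger order than $G^{-1/2}$ because $s<2$, and it diverges if $s<1$. \qed

\section{Proofs for the Model-Specific Results}

\subsection{Proof of Proposition~\ref{prop:design}}

Let $\mu_k:=P[X\in\cdot\,,A=k]$, and let $V_k$ be the span of the range of $Q_k$. For a unit vector $b\in V_k$, the polynomial $b'Q_k$ is not identically zero. By compactness, its $L^2$ norm on the cube is bounded below uniformly in $b$. For a polynomial $f$ of degree at most $n$, the set $\{|f|\le s\}$ in the cube has volume at most $C(s/\|f\|_2)^{1/n}$ (Carbery and Wright, 2001). The density bound now gives Assumption~\ref{as:design} with $\gamma=1/n$.

For the second claim, note that $Q_k$ is Lipschitz on the cube. A ball of small radius $s$ centred in a fixed convex body meets that body in volume at least $cs^{\dim R}$. The lower bound on the density gives the mass condition after enlarging $C_0$. \qed

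\subsection{Proof of Proposition~\ref{prop:func}}

Let $\Gamma_t:=F_Z+th_t\in\mathbb D$, where $t\downarrow0$ and $h_t\to h\in L^1(\Y)$ in $L^1(\R)$.

(a) The mean is affine and continuous. The difference quotient of $\int\Gamma(1-\Gamma)$ is $\int(1-2F_Z)h_t-t\int h_t^2$. Since $|th_t|\le1$ and $th_t\to0$ in measure,
\[
t\int h_t^2\le\|h_t-h\|_1+\int|h|\,|th_t|\to0 .
\]
The quotient rule completes the proof.

(b) For any $\Gamma\in\mathbb D$, the map $e\mapsto\Psi_\Gamma(e,\tau)$ has slope $(1-\tau)\Gamma+\tau(1-\Gamma)\ge\min(\tau,1-\tau)$. Let $e_\tau$ and $e_{t,\tau}$ be the zeros for $F_Z$ and $\Gamma_t$. Then
\[
\Psi_{F_Z}(e_{t,\tau},\tau)-\Psi_{F_Z}(e_\tau,\tau)=-t\Big\{(1-\tau)\int_{-\infty}^{e_{t,\tau}}h_t+\tau\int_{e_{t,\tau}}^\infty h_t\Big\},
\]
so $\sup_\tau|e_{t,\tau}-e_\tau|=O(t)$. The $e_\tau$ lie in a compact interval, on a neighbourhood of which $F_Z$ is uniformly continuous. Dividing by $t$ gives, uniformly in $\tau$,
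\[
\frac{e_{t,\tau}-e_\tau}t\to-\frac{(1-\tau)\int_{-\infty}^{e_\tau}h+\tau\int_{e_\tau}^\infty h}{(1-\tau)F_Z(e_\tau)+\tau\{1-F_Z(e_\tau)\}} .
\]

(c) Rearrangement fixes distribution functions. The $L^1$ distance between two distribution functions equals that between their quantile functions. Hence
\[
\|\Gamma_1^\uparrow-\Gamma_2^\uparrow\|_1\le\int_0^1\!\!\int\big|\ind{\Gamma_1(y)<u}-\ind{\Gamma_2(y)<u}\big|\,dy\,du=\|\Gamma_1-\Gamma_2\|_1 .
\]
If $k$ is continuously differentiable with compact support in $(0,1)$, then $F_Z+t\,k\circ F_Z$ is a distribution function for small $t$. It follows that
\[
\limsup_{t\downarrow0}\big\|(\Gamma_t^\uparrow-F_Z)/t-h\big\|_1\le2\|h-k\circ F_Z\|_1 .
\]
The map $F_Z$ is injective on $\Y$, and it carries Lebesgue measure on $\Y$ to a locally finite measure on $(0,1)$. The functions $k\circ F_Z$ are therefore dense in $L^1(\Y)$, so the right side can be made arbitrarily small. \qed

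\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albert, A., and J. A. Anderson (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1--10.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

Birg\'e, L., and P. Massart (1993). Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields} 97, 113--150.

Carbery, A., and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 233--248.

Chardon, H., M. Lerasle, and J. Mourtada (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

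Chernozhukov, V., I. Fern\'andez-Val, and A. Galichon (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.

Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren, and F. Vella (2024). Conditional rank-rank regression. arXiv:2407.06387.

Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268.

Chiang, H. D., Y. Sasaki, and Y. Wang (2025). Genuinely robust inference for clustered data. arXiv:2308.10138v6.

Chibisov, D. M. (1964). Some theorems on the limiting behaviour of an empirical distribution function. \emph{Trudy Matematicheskogo Instituta imeni Steklova} 71, 104--112.

Davydov, Y. A., M. A. Lifshits, and N. V. Smorodina (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

del Barrio, E., E. Gin\'e, and C. Matr\'an (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Annals of Probability} 27, 1009--1071.

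Gin\'e, E., and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 37, 503--522.

Hansen, B. E., and S. Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

Hoffman, E. B., P. K. Sen, and C. R. Weinberg (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Annals of Statistics} 7, 108--115.

Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{Journal of the London Mathematical Society} 45, 377--384.

O'Reilly, N. E. (1974). On the weak convergence of empirical processes in sup-norm metrics. \emph{Annals of Probability} 2, 642--651.

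Stewart, G. W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications} 112, 189--193.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Annals of Statistics} 21, 14--44.

van der Vaart, A. W., and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, H. (2020). Logistic regression for massive data with rare events. \emph{Proceedings of the 37th International Conference on Machine Learning}.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9, 1051--1094.

Yomakou, A. M., A. Taamouti, and E. S. Tsyawo (2026). $Z$-estimation under unignorably large clusters. arXiv:2611.10925.

\endgroup
\end{document}
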